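# Near-Linear Construction of Time-Varying Compositional Barrier Functions for Switched Impulsive Networks of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The safety of a large interconnected system is often verified by combining local barrier functions of its subsystems. Letting these functions depend on time makes the method stronger, but they must then be found on an unbounded time axis. We solve this problem for networks of $M$ nonlinear subsystems with compact state sets of bounded dimension, bounded degree, and arbitrary switching and impulse times. A randomized algorithm solves $O(M\log M)$ local optimization problems in expectation and returns local functions that stop changing after time $O(M)$. Their maximum is always a sound certificate. It proves every safety property that is proved by some maximum of time-varying local functions with a prescribed margin and normalized derivative bounds. No monotonicity, stability, or small-gain assumption is needed. The constants depend on the margin and are exponential in the dimension of a subsystem. An example shows that a horizon of order $M$, and order $M\log M$ changes of the local functions, can be necessary. If the functions may instead exploit a prescribed periodic switching signal, deciding their existence is PSPACE-hard.

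## I. Introduction

Power grids, teams of robots, and epidemics in connected regions are described by many coupled subsystems, whose dynamics may switch and whose states may jump. Such a system is safe if it never reaches a given set of states. A *barrier function* proves safety through inequalities that can be checked without following individual trajectories [1].

Searching for a barrier function of the full state is expensive, so one tries to compose it from functions of the subsystem states. Many composition rules require a small-gain condition [2]–[4]. Bieker et al. [5] avoid this condition for switched impulsive systems by a Perron–Frobenius argument, and they name time-varying barrier functions as an important extension. These rules are sufficient conditions. They do not say how to find suitable local functions whenever such functions exist, or what this costs. Converse theorems [6], [7] provide barrier functions, including time-varying ones, but not compositional ones. For monotone systems in discrete time, barrier functions can be learned globally [8] or compositionally [9], with guarantees that apply once training has succeeded.

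Time dependence creates a specific difficulty. Time-invariant local sets can be enlarged until nothing changes, as in thread-modular verification [10]. Time-varying local sets can be propagated over a given finite horizon [11]. However, they both grow and shrink, so $M$ of them might pass through exponentially many configurations before repeating. It is not clear when the propagation may stop.

In this work, we show that a fixed robustness margin removes this difficulty. Section II introduces the networks and the barrier functions with a margin. In Section III, we prove the main result, Theorem 10. For fixed subsystem dimension, degree, and margin, an expected number of $O(\log M)$ local optimizations per subsystem yields one infinite-horizon certificate that is as strong as all these barrier functions together. To our knowledge, no polynomial bound has been published for this problem. Section IV shows that the horizon and the number of changes of our certificate have the right order, and that the problem becomes PSPACE-hard for a prescribed switching signal.

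The construction uses vector comparison systems as in [12], max-plus expansions in quadratic functions [13], and quantized-state simulation with hysteresis [14]. Its main new ingredient is Lemma 8. After a random constant is added to the comparison system, the expected variation of each simulated level between the times $t$ and $2t$ is bounded independently of $t$ and $M$. The proof adapts the time-rescaling argument of Bénilan and Crandall [15]. The conclusion is related in spirit to Hirsch's generic convergence theorem for cooperative systems [16].

## II. Theoretical Basics

We write $|\cdot|$ for the Euclidean norm and its operator norm, and $\|\cdot\|$ for the maximum norm. Inequalities and maxima of vectors are taken componentwise. A scalar added to a vector is added to every component, and $\mathbf 1=(1,\dots,1)^\top$.

A *path* is locally absolutely continuous except for finitely many jumps in each bounded interval. Several jumps may follow one another at the same instant. The value at that instant is the one after the last jump.

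### A. Interconnected Systems

**Definition 1.** A *network* of $M\ge2$ subsystems consists of the following data for each $i$:

- a compact state set $X_i$ in the closed unit ball of $\mathbb R^n$;
- a nonempty compact initial set $X_{0,i}\subseteq X_i$ and a compact, possibly empty, jump set $D_i\subseteq X_i$;
- an index set $J_i\subseteq\{1,\dots,M\}$ containing $i$;
- continuous maps $f_{i,p}\colon X\to\mathbb R^n$ with $|f_{i,p}|\le1$, for $p\in\{1,\dots,N\}$, and $g_i\colon X\to X_i$. Here $X=\prod_jX_j$, and these maps depend only on the $x_j$ with $j\in J_i$.

The network has *degree at most* $d$ if each $J_i$ has at most $d$ elements and each index belongs to at most $d$ of these sets.

A *trajectory* is a path in $X$ that starts in $\prod_iX_{0,i}$ and satisfies $\dot x_i=f_{i,\sigma_i(t)}(x)$ almost everywhere, for some measurable switching signals $\sigma_i$. At a jump, some subsystems with $x_i\in D_i$ move to $g_i(x)$, and the others keep their states. The network is *safe* with respect to $X_{\mathsf{unsafe}}\subseteq X$ if no trajectory meets this set.

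The unit bounds fix the scales of space and time. Feedback laws are regarded as part of $f$ and $g$. Trajectories with a shared switching signal and given impulse times, as in [5], are among those above. Bounds on the time between impulses can be modeled by a timer in $x_i$, whose range gives the upper bound while $D_i$ gives the lower bound.

### B. Time-Varying Barrier Functions

**Definition 2.** Let $\eta\in(0,1]$. Consider continuous functions $\beta_i\colon[0,\infty)\times\mathbb R^n\to\mathbb R$ with $|\beta_i(t,\cdot)|\le1$ on $X_i$. Suppose that, outside a locally finite set of times, the derivatives $\partial_t\beta_i$, $\nabla\beta_i$, $\nabla\partial_t\beta_i$, and $\nabla^2\beta_i$ exist, are continuous, and have norm at most $1$. The times outside this set are called *regular*. Put

$$C_i(t)=\{x\in X:\ \beta_j(t,x_j)\le\eta\ \text{ for all } j\in J_i\}.$$

The family $(\beta_i)$ is an *$\eta$-barrier* for $X_{\mathsf{unsafe}}$ if, for all $i$, all $p$, and all regular $t$,

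$$\beta_i(0,x_i)\le0\qquad\text{for } x_i\in X_{0,i},\tag{1a}$$

$$\max_j\beta_j(t,x_j)\ge\eta\qquad\text{for } x\in X_{\mathsf{unsafe}},\tag{1b}$$

$$\partial_t\beta_i+\nabla\beta_i\cdot f_{i,p}(x)\le-\eta\qquad\text{for } x\in C_i(t)\text{ with }\beta_i(t,x_i)\ge-\eta,\tag{1c}$$

$$\beta_i(t,g_i(x))\le-\eta\qquad\text{for } x\in C_i(t)\text{ with } x_i\in D_i.\tag{1d}$$

The functions $\beta_i$ need not converge, be periodic, or have a finite description.

**Remark 3.** The flow condition of [5] reads $\nabla B_i\cdot f_{i,p}\le\sum_{j\in J_i}A_{ij}B_j$, where $A$ has nonnegative off-diagonal entries. Its time-varying version with slack $\eta'$ implies (1c) for $\eta=\eta'/(1+\max_i\sum_j|A_{ij}|)$.

Taking a maximum in (1b) does not exclude the weighted sums of [5]. There, $B_i\le\varepsilon_{1,i}$ at initial states, $B_i>\varepsilon_{2,i}$ at unsafe states, and $\nu^\top\varepsilon_1\le0\le\nu^\top\varepsilon_2$ for a positive left eigenvector $\nu$ of $A$. The functions $\beta_i=B_i-(e^{At}\varepsilon_1)_i$ satisfy the time-varying version of the same flow condition and are initially nonpositive. At unsafe states, $\nu^\top\beta>0$ and hence $\max_i\beta_i>0$.

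The additional requirements in Definition 2 are the uniform bounds and the margin. In particular, (1d) is strict, whereas the jump condition of [5] is not.

### C. Gains and Schedules

We will keep a family of local functions fixed and let only their levels depend on time.

**Definition 4.** *Gains* with constant $L\ge1$ consist of a vector $\varepsilon\in\mathbb R^m$ and maps $F,G\colon\mathbb R^m\to\mathbb R^m$ that are $L$-Lipschitz for $\|\cdot\|$. We require $G$ to be nondecreasing and $F_k(b)$ to be nondecreasing in $b_l$ for $l\ne k$.

Let $B=(B_1,\dots,B_m)$ consist of $C^1$ functions, each depending on the state of one subsystem. The gains are *valid* for $B$ if, whenever $B_k$ belongs to subsystem $i$,

$$
\begin{aligned}
B_k(x_i)&\le\varepsilon_k &&\text{for } x_i\in X_{0,i},\\
\nabla B_k(x_i)\cdot f_{i,p}(x)&\le F_k(B(x)) &&\text{for } x\in X\text{ and all } p,\\
B_k(g_i(x))&\le\max\{B_k(x_i),G_k(B(x))\} &&\text{for } x\in X\text{ with } x_i\in D_i .
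\end{aligned}\tag{2}
$$

For $\delta\ge0$, we use two kinds of paths in $\mathbb R^m$:

- A *$\delta$-subsolution* $b$ has initial value at most $\varepsilon$, satisfies $\dot b\le F(b)+\delta$ almost everywhere, and satisfies $b^+\le\max\{b,G(b)+\delta\}$ at each jump.
- A *$\delta$-schedule* $w$ jumps only upward and satisfies $w(0)\ge\varepsilon$, $\dot w\ge F(w)+\delta$ almost everywhere, and $w\ge G(w)+\delta$ at all times.

A *schedule* is a $0$-schedule.

The next statement is the usual comparison principle, cf. [12], with jumps included.

**Theorem 5.** *Every $\delta$-subsolution $b$ and every $\delta$-schedule $w$ satisfy $b(t)\le w(t)$. In particular, if the gains are valid for $B$ and $z$ is a schedule, then $B(x(t))\le z(t)$ along every trajectory. Both bounds also hold between successive jumps at time $t$.*

*Proof.* On an interval without jumps, put $e=\max\{0,\max_k(b_k-w_k)\}$. If $e>0$ and $k$ attains the maximum, then $b\le w+e$ with equality in component $k$. Thus $F_k(b)\le F_k(w+e)\le F_k(w)+Le$. It follows that $\dot e\le Le$ almost everywhere, so $e$ remains zero if it starts at zero.

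At a jump time, $w$ does not decrease, and $b\le w(t)$ implies $\max\{b,G(b)+\delta\}\le w(t)$. This proves the first claim. The second follows because $B(x(t))$ is a $0$-subsolution by (2). ∎

## III. Construction for the Interconnected System

We first compute a nearly least schedule for given gains. We then choose local functions and gains for which every $\eta$-barrier yields a schedule.

For the first task, fix gains and $\delta\in(0,1]$ such that

$$\varepsilon\in Q:=[0,1]^m,\qquad F(0)\ge0,\qquad F(\mathbf 1)+\delta\le0,\qquad G(\mathbf 1)+\delta\le\mathbf 1.\tag{3}$$

These conditions only serve to keep the levels bounded. In Theorem 10, they will hold by construction. Put $\kappa=L/\delta$ and $q=1/\lceil32\kappa\rceil$, so that $Lq\le\delta/32$. Let $\lfloor\cdot\rfloor_q$ and $\lceil\cdot\rceil_q$ denote rounding down and up to the grid $q\mathbb Z$.

**Definition 6.** For $a\in[\delta/8,7\delta/8]$, the *run* with input $a$ consists of levels $z=z^a(t)\in\mathbb R^m$ and announced values $y=y^a(t)\in(q\mathbb Z)^m$. Write

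$$v_k=F_k(y)+L(y_k-z_k)+a,\qquad o_k=G_k(y)+\delta/2.\tag{4}$$

A pair $(z,y)$ is *settled* if $\|z-y\|<q$ and $z\ge o$. From a settled pair, $y$ is held fixed and $\dot z_k=v_k$, except that $z_k$ rests while $z_k=o_k$ and $v_k<0$. When $\|z-y\|$ reaches $q$, an *update* takes place:

- **(U1)** Set $y_k:=z_k$ for every $k$ with $|z_k-y_k|=q$.
- **(U2)** While some $k$ has $z_k<o_k$, take the first such $k$. Set $z_k:=o_k$, then set $y_k:=\max\{y_k,\lfloor z_k\rfloor_q\}$, and recompute $o$.

The run starts by applying (U2) to $(\varepsilon,\lfloor\varepsilon\rfloor_q)$. A change of $y_k$ is called a *broadcast* of level $k$.

The gains $F_k$ and $G_k$ have to be evaluated again only when a level on which they depend is broadcast. Between such events,

$$z_k(t)=\max\{\alpha_0,\ \alpha_1+\alpha_2e^{-Lt}\}\tag{5}$$

with constants $\alpha_0,\alpha_1,\alpha_2$.

**Lemma 7.** *Every run exists for all $t\ge0$ and has the following properties.*

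1. *We have $z,y\in Q$ and $|v_k|\le2L$, and $z$ is a schedule.*
2. *If the total decrease of $z_k$ on $[0,t]$ is $V$, then level $k$ is broadcast at most $(1+2V)/q$ times in $[0,t]$.*
3. *There is a $\delta$-subsolution $b$ with $z\le b$.*

*Proof.* The bound $\|z-y\|\le q$ holds during the flow. It holds strictly after (U1) and after each step of (U2). Therefore $|v_k-F_k(z)-a|\le2Lq\le\delta/16$ and $|G_k(y)-G_k(z)|\le\delta/32$, which gives

$$F_k(z)<v_k<F_k(z)+\delta,\qquad G_k(z)<o_k<G_k(z)+\delta.\tag{6}$$

For $z\in Q$, monotonicity and (3) give $F_k(z)\ge0$ if $z_k=0$, and $F_k(z)\le-\delta$ if $z_k=1$. Thus $v_k$ points strictly inward on both faces. Moreover, $o_k<1$. Hence $z$ stays in $Q$, and so does $y$. The same two inequalities and the Lipschitz bound give $|F_k|\le L$ on $Q$, so $|v_k|\le2L$.

In (U2), $y$ increases within a finite grid, and each index is treated at most once while $y$ is unchanged. Thus (U2) ends, and it ends in a settled pair.

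Initially and after each broadcast of level $k$, we have $z_k\ge y_k$. A downward broadcast lowers $y_k$ by exactly $q$ and occurs when $z_k=y_k-q$. There are therefore at most $V/q$ downward broadcasts. An upward broadcast raises $y_k\in[0,1]$ by at least $q$, so there are at most $(1+V)/q$ of those. This proves 2). Since $V\le2Lt$, updates do not accumulate, and the run exists for all times.

The levels jump only upward and satisfy $z(0)\ge\varepsilon$, $\dot z\ge v$, and $z\ge o$. By (6), they form a schedule, which completes 1).

For 3), start at $b=\varepsilon$ and let $\dot b_k=F_k(y)+L(y_k-b_k)+a$, with $y$ taken from the run. Whenever a step of (U2) sets $z_k:=o_k$, set $b_k:=o_k+q$ with the same value of $o_k$. Outside updates, make the same reset whenever $b_k=o_k$.

These rules preserve $z\le b\le z+q$. Indeed, a reset gives $b_k-z_k=q$. This difference decays exponentially while $\dot z_k=v_k$. While $z_k$ rests at $o_k$, the value $b_k$ decreases and is reset if it reaches $o_k$. Between two updates, successive resets of $b_k$ require a decrease by $q$ at bounded speed, so resets do not accumulate.

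Consequently, $\|b-y\|\le2q$ during the flow and before each reset. This gives

$$\dot b_k\le F_k(b)+4Lq+a\le F_k(b)+\delta,\qquad o_k+q\le G_k(b)+3Lq+\delta/2\le G_k(b)+\delta .$$

Thus $b$ is a $\delta$-subsolution. ∎

Lemma 7 alone allows every level to be broadcast at a constant rate forever. The next lemma shows that, for a random input, the expected number of broadcasts grows only logarithmically in time.

**Lemma 8.** *Let $a$ be uniformly distributed in $[\delta/4,3\delta/4]$. For every $k$ and all $0<t_0<t_1$, the total variation of $z_k^a$ satisfies*

$$\mathbb E\,\operatorname{TV}_{[t_0,t_1]}z^a_k\le8\kappa\log(t_1/t_0).\tag{7}$$

*Proof.* We first show that, for admissible inputs $a,a'$ and all $\rho,\rho'>0$,

$$a'-a\ge2L\big(|\rho-1|+|\rho'-1|\big)\quad\Longrightarrow\quad z^a(\rho t)\le z^{a'}(\rho't)\ \text{ for all } t\ge0.\tag{8}$$

Denote the two rescaled runs by $(z,y)$ and $(z',y')$. They start from the same pair, so it suffices to show that flows and updates preserve the order $(z,y)\le(z',y')$.

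Consider an interval in which neither run is updated. The map $y\mapsto F_k(y)+Ly_k$ is nondecreasing in all variables, and $o\le o'$. If $z_k>z_k'$ at some time, then $z_k>o_k'\ge o_k$, so $z_k$ is not resting. At that time, (4) also gives $v_k'-v_k\ge a'-a$. Hence the right derivatives satisfy

$$\dot z_k=\rho v_k\le v_k+2L|\rho-1|\le v_k'-2L|\rho'-1|\le\rho'v_k'\le\dot z_k'.$$

Therefore $z_k-z_k'$ cannot become positive.

When one run is updated, we may apply the update to both, because it leaves a settled pair unchanged. Step (U1) replaces $y_k$ by the median of $\lfloor z_k\rfloor_q$, $y_k$, and $\lceil z_k\rceil_q$, so it preserves the order. Next, complete (U2) for the upper run. This only raises $(z',y')$ and makes it settled. Each step of (U2) for the lower run then preserves the order, since

$$o_k\le o_k'\le z_k'\qquad\text{and}\qquad\lfloor o_k\rfloor_q\le\lfloor z_k'\rfloor_q\le y_k'.$$

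This proves (8). In particular, $z^a(t)$ is nondecreasing, and hence measurable, in $a$.

Now let $R$ be a power of two. Put $\rho=(t_1/t_0)^{1/R}$, $s_l=t_0\rho^l$, and $\gamma=2L(\rho-1)$. For large $R$, we have $\gamma\le\delta/8$. By (8), both $z^a(s_l)$ and $z^a(s_{l+1})$ lie between $z^{a-\gamma}(s_l)$ and $z^{a+\gamma}(s_l)$. Thus

$$\int_{\delta/4}^{3\delta/4}\big|z_k^a(s_{l+1})-z_k^a(s_l)\big|\,da\le\int_{\delta/4}^{3\delta/4}\big(z_k^{a+\gamma}(s_l)-z_k^{a-\gamma}(s_l)\big)\,da\le2\gamma .$$

For the last inequality, note that the middle term is a difference of two integrals, over intervals of length $2\gamma$, of a function with values in $[0,1]$.

Sum over $l=0,\dots,R-1$ and let $R\to\infty$. The right side becomes $4LR(\rho-1)$ and tends to $4L\log(t_1/t_0)$. The partitions are nested, their mesh tends to zero, and $z_k^a$ is right-continuous. Hence the sums under the left integral increase to the total variation. Monotone convergence and division by $\delta/2$ give (7). ∎

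**Theorem 9.** *For gains satisfying (3), a randomized algorithm terminates almost surely and returns a time $T\le256\,m\kappa/\delta$ and a schedule $z$ with the following properties.*

1. *The schedule is constant on $[T,\infty)$.*
2. *On $[0,T]$, it lies below a $\delta$-subsolution, and hence below every $\delta$-schedule.*
3. *The expected number of broadcasts of each level during the whole computation is $O(\kappa^2\log(2m\kappa))$, with an absolute constant.*

*Proof.* Put $T_0=256\,m\kappa/\delta$. Draw $a$ uniformly from $[\delta/4,3\delta/4]$ and follow the run. Stop at the first time $T$ at which the settled pair satisfies

$$F(y)+\delta/32\le0,\tag{9}$$

and keep $z$ constant from then on. If (9) has not occurred by time $T_0$, start again with an independent input.

At the stopping time, $F(z)\le F(y)+Lq\le0$ and $G(z)\le z$. The constant continuation is therefore a schedule. Property 2) follows from Lemma 7 and Theorem 5.

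Suppose that an attempt fails. At every time up to $T_0$, some $k$ then has $F_k(y)>-\delta/32$, and hence

$$\dot z_k\ge v_k\ge-\delta/32-\delta/32+\delta/4\ge\delta/8 .$$

It follows that $\sum_k\operatorname{TV}_{[T_0/2,T_0]}z_k\ge\delta T_0/16=16m\kappa$. By Lemma 8, applied to the run without stopping, this sum has expectation at most $8m\kappa\log2$. By Markov's inequality, an attempt fails with probability less than $1/2$.

The total decrease of $z_k$ on $[0,1/L]$ is at most $2$. By Lemmas 7 and 8, the expected number of broadcasts of level $k$ in one attempt is at most

$$\frac{5+16\kappa\log(LT_0)}{q}=O\big(\kappa^2\log(2m\kappa)\big).$$

The $j$-th attempt is made with probability at most $2^{1-j}$, and this event is independent of its input. Restarting therefore at most doubles the expectation. ∎

We now turn to arbitrary networks. A *local optimization* is the maximization or minimization of an explicit continuous function over the modes and the states of at most $d$ subsystems. We assume that local optimizations and arithmetic on real numbers, including rounding, $\exp$, and $\log$, are exact.

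**Theorem 10.** *Fix $n$, $d$, and $\eta\in(0,1]$. There is a randomized algorithm that receives a network of degree at most $d$, but no unsafe set, and terminates almost surely. It returns a time $T=O(M)$ and functions*

$$\mathcal B_i(t,x_i)=\max_{c\in P}\big(11-|x_i-c|^2-z_{(i,c)}(t)\big),\tag{10}$$

*where $P\subset\mathbb R^n$ has at most $(97/\eta)^n$ points and $z$ is constant for $t\ge T$. With $\mathcal B(t,x)=\max_i\mathcal B_i(t,x_i)$, the following statements hold.*

1. *(Soundness.) The levels $z$ form a schedule for valid gains. In particular, $\mathcal B(t,x(t))\le0$ along every trajectory.*
2. *(Completeness.) For every set $X_{\mathsf{unsafe}}$ that has an $\eta$-barrier, $\mathcal B\ge\eta/2$ on $[0,\infty)\times X_{\mathsf{unsafe}}$.*
3. *(Cost.) In expectation, each subsystem requires $O(\log M)$ local optimizations, and its levels consist of $O(\log M)$ pieces of the form (5). The remaining work is $O(M\log^2M)$ arithmetic operations in expectation.*
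4. *(Test.) Suppose that $x$ is unsafe exactly when $x_i\in X_{\mathsf{unsafe},i}$ for at least $r$ indices $i$, where the sets $X_{\mathsf{unsafe},i}\subseteq X_i$ are compact. Then a test of the same cost accepts only safe networks, and it accepts whenever an $\eta$-barrier exists.*

*The constants depend only on $n$, $d$, and $\eta$.*

The cases $r=1$ and $r=M$ are the two kinds of unsafe sets discussed in [5].

*Proof.* **Local functions and gains.** Put $h=\eta/24$ and $K=8/h^2$. Let $P$ be a maximal $h$-separated subset of the closed ball of radius $2$. Every point of this ball is within distance $h$ of $P$. By comparison of volumes, $P$ has at most $(1+4/h)^n\le(97/\eta)^n$ points.

For $k=(i,c)$ with $c\in P$, define

$$B_k(x_i)=11-|x_i-c|^2,\qquad\varepsilon_k=\max_{X_{0,i}}B_k .$$

On $X_i$, we have $2\le B_k\le11$ and $|\nabla B_k|\le6$. Define the penalty

$$\pi_i(x,b)=\max\Big\{0,\ \max_{j\in J_i,\ c'\in P}\big(B_{(j,c')}(x_j)-b_{(j,c')}\big)\Big\}$$

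and the maps

$$F_k(b)=\max\Big\{-b_k,\ \max_{x\in X,\ p}\big[\nabla B_k(x_i)\cdot f_{i,p}(x)+K\big(B_k(x_i)-b_k\big)-2K\pi_i(x,b)\big]\Big\},\tag{11}$$

$$G_k(b)=\max\Big\{0,\ \max_{x\in X,\ x_i\in D_i}\big[B_k(g_i(x))-K\pi_i(x,b)\big]\Big\}.\tag{12}$$

If $D_i$ is empty, then $G_k=0$. Each evaluation is a local optimization and involves only levels of the subsystems in $J_i$.

The penalty is nonincreasing and $1$-Lipschitz in $b$, so these are gains with $L=3K$. They are valid because $\pi_i(x,B(x))=0$. Furthermore,

$$F_k(0)\ge0,\qquad F_k(12\cdot\mathbf 1)\le\max\{-12,6-K\}\le-1,\qquad G_k(12\cdot\mathbf 1)\le11.$$

Hence the rescaled gains $\varepsilon/12$, $F(12b)/12$, and $G(12b)/12$ satisfy (3) with $\delta=\eta/24$. We apply Theorem 9 to them and multiply the levels by $12$. The result is a schedule $z$ for (11)–(12) that is constant after a time $T=O(M)$ and lies below every $(\eta/2)$-schedule on $[0,T]$. Theorem 5 gives 1).

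**Representation of an $\eta$-barrier.** Let $(\beta_i)$ be any $\eta$-barrier. For $k=(i,c)$, put

$$w_k(t)=\max_{\xi\in\mathbb R^n}\big(B_k(\xi)-\beta_i(t,\xi)\big),\qquad e_k(t,\xi)=w_k(t)-B_k(\xi)+\beta_i(t,\xi)\ge0.$$

The function $w_k$ is $1$-Lipschitz. Since $c$ is within distance $3$ of $X_i$, we have $\beta_i(t,c)\le4$, and thus $w_k\ge7$.

At a regular time, the Hessian of $e_k(t,\cdot)$ lies between $I$ and $3I$. This function therefore attains its minimum $0$ at a unique point $\xi_k$, and

$$\tfrac12|\xi-\xi_k|^2\le e_k(t,\xi)\le\tfrac12|\nabla e_k(t,\xi)|^2,\qquad|\nabla e_k(t,\xi)|\le3|\xi-\xi_k|.\tag{13}$$

The nonnegative function $e_k(\cdot,\xi_k)$ vanishes at $t$. Hence, for almost all $t$,

$$\dot w_k(t)=-\partial_t\beta_i(t,\xi_k).\tag{14}$$

Given $x_i\in X_i$, choose $c\in P$ within distance $h$ of $x_i+\frac12\nabla\beta_i(t,x_i)$. Then $\nabla e_k(t,x_i)=2(x_i-c)+\nabla\beta_i(t,x_i)$ has norm at most $2h$, so $e_k(t,x_i)\le2h^2$ by (13). Consequently,

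$$\beta_i(t,x_i)-2h^2\le\max_{c\in P}\big(B_{(i,c)}(x_i)-w_{(i,c)}(t)\big)\le\beta_i(t,x_i).\tag{15}$$

By continuity, this holds at all times. In particular,

$$\beta_j(t,x_j)\le\pi_i(x,w(t))+2h^2\qquad\text{for } x\in X,\ j\in J_i.\tag{16}$$

**The path $w$ is an $(\eta/2)$-schedule.** Conditions (1a) and (15) give $w(0)\ge\varepsilon$.

For the flow inequality, fix $k=(i,c)$, a regular time at which (14) holds, a state $x\in X$, and a mode $p$. Write

$$\pi=\pi_i(x,w(t)),\qquad u=B_k(x_i)-w_k(t),\qquad\theta=\max\{\pi,|u|\}.$$

Since $u\le\pi$ and $\pi\ge0$, we have $u-2\pi\le-\theta$. At $b=w(t)$, the bracket in (11) is thus at most $\nabla B_k\cdot f_{i,p}-K\theta$.

If $\theta\ge h^2$, this is at most $6-8\le\dot w_k-1$.

If $\theta<h^2$, then (16) gives $\beta_j(t,x_j)\le3h^2\le\eta$ for $j\in J_i$. Also, $\beta_i(t,x_i)\ge u\ge-\eta$, so (1c) applies. Moreover, $e_k(t,x_i)=\beta_i(t,x_i)-u\le4h^2$, and (13) gives $|x_i-\xi_k|\le3h$ and $|\nabla e_k(t,x_i)|\le9h$. Using $\nabla B_k=\nabla\beta_i-\nabla e_k$, equation (14), and $|\nabla\partial_t\beta_i|\le1$, we obtain

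$$\nabla B_k\cdot f_{i,p}-\dot w_k\le\nabla\beta_i(t,x_i)\cdot f_{i,p}+9h+\partial_t\beta_i(t,x_i)+3h\le-\eta+12h=-\eta/2 .$$

The remaining term in (11) satisfies $-w_k\le-7\le\dot w_k-1$. Altogether, $F(w)+\eta/2\le\dot w$ almost everywhere.

For the jump inequality, let $t$ be regular and $x_i\in D_i$. By (15), $B_k(g_i(x))\le w_k+\beta_i(t,g_i(x))$. If $\pi<h^2$, then (16) and (1d) bound the bracket in (12) by $w_k-\eta$. If $\pi\ge h^2$, the bracket is at most $w_k+1-8$. Since also $0\le w_k-7$, we get $G(w)+\eta/2\le w$. By continuity, this holds at all times.

**Completeness.** It follows that $z\le w$ on $[0,T]$. By (10) and (15),

$$\mathcal B_i(t,x_i)\ge\beta_i(\min\{t,T\},x_i)-2h^2\qquad\text{for all } t\ge0,\ x_i\in X_i .$$

Condition (1b) extends to all times by continuity, and $2h^2\le\eta/2$. This proves 2).

**Cost.** There are $m=O(M)$ levels, and $\kappa=O(\eta^{-3})$. The gains of one subsystem depend on a bounded number of levels, each of which is broadcast $O(\log M)$ times in expectation. After the initial evaluation, new evaluations and new pieces (5) arise only at these broadcasts.

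The next time at which $|z_k-y_k|$ reaches the grid size is computed from (5). We keep these times in a priority queue, and likewise the indices waiting in (U2). This costs $O(\log M)$ operations per evaluation. A counter records how many components violate (9). This proves 3).

**Test.** Define $\widetilde{\mathcal B}_i$ and $\widetilde{\mathcal B}$ by using the announced values, multiplied by $12$, in place of $z$ in (10). Then $|\widetilde{\mathcal B}-\mathcal B|\le12q\le\eta/64$. Accept if, throughout the successful attempt, $\widetilde{\mathcal B}>\eta/4$ on $X_{\mathsf{unsafe}}$. Acceptance implies safety by 1), and an $\eta$-barrier implies acceptance by 2).

At a given time, the tested inequality holds exactly when some $i$ has $\min_{X_i}\widetilde{\mathcal B}_i>\eta/4$, or fewer than $r$ indices have $\min_{X_{\mathsf{unsafe},i}}\widetilde{\mathcal B}_i\le\eta/4$. Here a minimum over the empty set is $+\infty$. Two local optimizations per broadcast and two counters maintain this information, which proves 4). ∎

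**Remark 11.** If $f$ and $g$ are Lipschitz with a known constant, the maxima in (11)–(12) need not be computed exactly. One can take them over fixed finite nets of the local state sets and jump sets, and add a bound of at most $\eta/4$ for the discretization error. The resulting gains are still valid, and $w$ is an $(\eta/4)$-schedule for them. The proof then applies with $\delta$ halved.

For monotone networks, one function per subsystem suffices, and the existence of a barrier need not be assumed.

**Corollary 12.** *Let $L\ge1$ and $\delta\in(0,1]$. Consider a network of degree at most $d$ with $X_i=[0,1]$, $X_{0,i}=[0,\varepsilon_i]$, and $D_i\in\{\emptyset,X_i\}$. Let $f_{i,p}$ and $g_i$ be $L$-Lipschitz for $\|\cdot\|$. Assume that $g_i$ is nondecreasing, that $f_{i,p}$ is nondecreasing in $x_j$ for $j\ne i$, and that*

$$f_{i,p}(0)\ge0,\qquad f_{i,p}(\mathbf 1)\le-\delta,\qquad g_i(\mathbf 1)\le1-\delta.$$

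*With $\kappa=L/\delta$, an expected number of $O(dNM\kappa^2\log(2M\kappa))$ evaluations of these maps yields a schedule $z$ such that $Z=\bigcup_{t\ge0}\prod_i[0,z_i(t)]$ contains all reachable states. The set $Z$ avoids every upward closed set that remains unreachable when $\delta$ is added to all $f_{i,p}$ and $g_i$.*

*Proof.* Take $B_i=x_i$ and $F_i=\max_pf_{i,p}$. Take $G_i=g_i$ if $D_i=X_i$, and $G_i=-1$ otherwise. Extend these maps to $\mathbb R^M$ by projecting their argument onto $Q$. They are valid gains satisfying (3). Theorems 5 and 9 give the cost bound and the first claim, as well as a $\delta$-subsolution $b\ge z$ on $[0,T]$.

Let $x$ start at $\varepsilon$, solve $\dot x=F(x)+\delta$, and jump to $\max\{x,G(x)+\delta\}$ whenever $b$ jumps. By (3), this path stays in $Q$. It is a trajectory of the perturbed network, because each subsystem may choose its own maximizing mode and its own impulses. The flow estimate in Theorem 5 and the monotonicity of $G$ give $x\ge b$. Thus every point of $Z$ lies below a state that the perturbed network reaches. ∎

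## IV. Examples

Two families of examples show the limits of Theorem 10. Both consist of scalar subsystems without impulses, which we call *gates*:

$$\dot x_j=-x_j+\Psi_{j,p}(s(x)),\qquad X_j=[0,1],\qquad s(\xi)=\min\{0.9,\max\{0,9(\xi-0.6)\}\}.$$

Here $s$ acts componentwise, and $\Psi_{j,p}$ is a formula built from minima, maxima, and the constants $0$ and $0.9$. The initial set is a single point of $\{0,0.9\}^M$.

Let $\eta=1/20$. For a given shared switching signal $\sigma$, let $x(t)$ be the trajectory and let $w$ solve

$$\dot w_j=-w_j+\Psi_{j,\sigma(t)}(s(w+\eta))+2\eta,\qquad w(0)=x(0).$$

The components of $x$ and $w$ stay in $[0,1]$ and have speed at most $1$. The functions

$$\beta_j(t,\xi)=\xi-w_j(t)\tag{17}$$

satisfy the bounds of Definition 2 and (1a). They also satisfy (1c) for $p=\sigma(t)$, since monotonicity bounds its left side by $\eta-2\eta$.

Call gate $j$ *on* at time $t$ if $x_j(t)\ge0.8$, and *off* if $w_j(t)\le0.2$. In the first case $s(x_j)=0.9$, and in the second $s(w_j+\eta)=0$. The inequalities $0.9(1-e^{-3})>0.8$ and $0.1+0.9e^{-3}<0.2$ give the following rule.

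**(R)** If the inputs that are on force the formula of a gate to equal $0.9$ during $[t_0,t_1]$, then the gate is on during $[t_0+3,t_1]$. It is on during all of $[t_0,t_1]$ if it is already on at $t_0$. The same holds with "off" and $0$.

The first example shows that time dependence can be necessary, and that neither the horizon nor the logarithm in Theorem 10 comes from the particular construction.

**Theorem 13.** *There are a constant $\alpha>0$ and arbitrarily large networks of $M$ gates, with one mode and degree at most $3$, together with unsafe sets that have a $\frac1{20}$-barrier, such that the following holds. Let $S_j(t)\subseteq X_j$ be any sets whose product contains $x(t)$ and avoids the unsafe set for all $t$. Then at least $\alpha M$ of these sets each alternate at least $\alpha\log M$ times between meeting and missing $[0.8,1]$, and they are not constant on $[\alpha M,\infty)$.*

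*Proof.* Let $H$ be a large integer and $\tau_l=100^l$. Take two chains of gates $\mathsf u_k$ and $\mathsf v_k$, $0\le k\le\tau_H$. The formula of $\mathsf u_0$ is $0.9$, that of $\mathsf v_0$ is $0$, and each later gate copies its predecessor. The gates $\mathsf v_k$ start at $0.9$. All other gates, including those added below, start at $0$.

For $k\ge1$, rule (R) shows that $\mathsf u_k$ is on and $\mathsf v_k$ is off from time $6k$ onward. We claim that $w_{\mathsf u_k}\le0.1$ and $x_{\mathsf v_k}=0.9$ on $[0,k/5]$. This is clear for $k=0$. If it holds for $k$, the speed bound gives $w_{\mathsf u_k}\le0.3$ and $x_{\mathsf v_k}\ge0.7$ up to time $(k+1)/5$. The corresponding values of $s$ are $0$ and $0.9$, so the claim holds for $k+1$.

For each even $l$ with $H/2\le l<H$, add a gate $\mathsf c_l$ that takes the minimum of $\mathsf u_{\tau_l}$ and $\mathsf v_{\tau_{l+1}}$. By (R), it is on during $[6\tau_l+3,20\tau_l]$ and off outside $[\tau_l/5,600\tau_l+3]$.

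Combine the gates $\mathsf c_l$ with $l\equiv0\pmod4$ by a binary tree of maximum gates. Copy its output through a balanced binary tree to $\tau_H$ gates, called *leaves*. The network has degree at most $3$ and $M=\Theta(\tau_H)$ gates. The two trees have total depth $h_0=O(H)$, so $3h_0+3\le\tau_l$ for all the chosen $l$ once $H$ is large.

By (R), every leaf is on at the times $20\tau_l$ with $l\equiv0\pmod4$. It is off outside the corresponding intervals $E_l=[\tau_l/5,601\tau_l]$.

Declare a state unsafe if some leaf and some $\mathsf c_l$ with $l\equiv2\pmod4$ both have value at least $0.8$. The intervals $E_l$ with even $l$ are disjoint. At every time, therefore, all leaves are off or all these gates $\mathsf c_l$ are off. Thus (17) satisfies (1b) and is an $\eta$-barrier.

Now consider the sets $S_j$ at time $20\tau_l$. If $l\equiv0\pmod4$, the set of every leaf meets $[0.8,1]$, since it contains the state of that leaf. If $l\equiv2\pmod4$, the set of $\mathsf c_l$ meets $[0.8,1]$, so the set of no leaf does. This gives $\Omega(H)=\Omega(\log M)$ alternations for each leaf. The last two of these times are at least $20\tau_{H-4}=\Omega(M)$. ∎

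Theorem 10 treats all switching signals at once. This makes the gains independent of time, which the rescaling in Lemma 8 requires. The second example shows that, unless PSPACE has efficient randomized algorithms, no comparable result holds for barrier functions adapted to a prescribed signal.

**Theorem 14.** *Let the shared signal $\sigma$ start in mode $1$ and alternate between the modes $1$ and $2$ every three time units. There is a constant $d$ such that, for gate networks of degree at most $d$ and unsafe sets as in Theorem 10 with $r=1$, it is PSPACE-hard to distinguish the following cases:*

1. *the trajectory under $\sigma$ reaches the unsafe set;*
2. *some family satisfies Definition 2 with $\eta=1/20$, where (1c) is required only for $p=\sigma(t)$.*

*Proof.* We use the standard simulation of a Turing machine by monotone formulas. By padding, there is a fixed deterministic one-tape machine that stays within the cells of its input and accepts a PSPACE-complete language [17].

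Write its configurations as words over a fixed alphabet, and let halting configurations repeat. Each symbol of the next configuration depends on at most three adjacent symbols. The input is accepted exactly when a symbol carrying the accepting state appears.

Encode a word by one indicator bit for each position and symbol. Each bit $j$ of the next configuration is then a disjunction of conjunctions of a bounded number of current bits, and each bit occurs in a bounded number of these formulas. Let $\Phi_j$ be this formula, written with maxima and minima.

Use two registers $x^1$ and $x^2$, each with one gate per bit. In mode $p$, set

$$\dot x^p_j=-x^p_j+s(x^p_j),\qquad\dot x^{3-p}_j=-x^{3-p}_j+\Phi_j(s(x^p)).$$

Register $1$ starts with $0.9$ times the code of the initial configuration, and register $2$ starts at zero. A state is unsafe if a gate belonging to an accepting symbol has value at least $0.8$.

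In mode $p$, a gate of register $p$ that is on or off keeps this status, because $s$ is constant near the relevant ranges. By (R), the other register represents the next configuration after three time units: its true bits are on and its false bits are off. By induction, the network simulates the machine.

If the machine accepts, the trajectory becomes unsafe. Otherwise, the gates of accepting symbols start off and remain off in every phase, by (R). Then (17) satisfies (1b), and the second case holds. The cases exclude each other, since (1a) and (1c) keep $\max_j\beta_j$ nonpositive along the trajectory. ∎

## V. Conclusion

For networks with compact state sets, bounded subsystem dimension, and bounded degree, we have shown that the search for time-varying compositional barrier functions with a fixed margin is a finite problem of near-linear size. One computation, which does not use the unsafe set, proves everything that such functions can prove under arbitrary switching and impulse times. The horizon and the number of changes of the certificate have the right order in $M$, while adapting the functions to a prescribed periodic signal is PSPACE-hard.

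The result concerns the dependence on $M$. The constants in Theorem 10 are large, and we have not tested the method numerically. In applications, Theorem 9 can instead be used with a few problem-specific local functions. Completeness in Theorem 10 is relative to Definition 2, so it does not cover general dissipativity certificates or proofs that need correlations between subsystems. We leave open whether a deterministic algorithm attains the same cost and whether local controllers can be synthesized along with the certificate.
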